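\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\clball}{\overline{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\prox}{prox}

\title{Generic Convergence of Projected and Proximal Subgradient Methods: The Sharp Dimension of the Exceptional Set}
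\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected subgradient method with nonmonotone linesearch over an arbitrary closed subset of $\R^n$, together with its proximal version. The objective may be nonsmooth and nonconvex, and is only required to satisfy a local descent lemma with an exponent $p\in(1,2]$. The case $p=2$ is the class of upper-$\mathcal C^2$ functions. We prove that every bounded sequence of iterates converges once the objective is perturbed by a linear function whose slope avoids a set of Hausdorff dimension at most $2(n-1)/p$. No Kurdyka--\L ojasiewicz property or regularity of the feasible set is needed. For all $n\ge2$ and all such $p$, the dimension $\min\{n,2(n-1)/p\}$ is attained by a differentiable unconstrained problem, with starting points that depend on the perturbation. In particular, all bounded runs converge for almost every perturbation if $p>2-2/n$, whereas for $p<2-2/n$ this can fail on a whole cube of perturbations. For $p=2$, the results also cover the auto-conditioned stepsize. The upper bound combines a covering argument from convex geometry with a planar Kakeya estimate.
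\end{abstract}

\section{Introduction}

We are concerned with the family of optimization problems
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ F_v(x):=\varphi(x)+\psi(x)-\ip{v}{x},\qquad v\in\R^n,
\end{equation}
where $\psi$ is proper, lower semicontinuous and bounded from below. Our main example is the indicator function $\psi=\delta_D$ of a nonempty closed set $D$. The function $\varphi$ may be nonsmooth, but on compact sets it has to satisfy a descent lemma
\begin{equation}\label{eq:descent}
 \varphi(y)\le\varphi(x)+\ip{w}{y-x}+\kappa\|y-x\|^p\qquad\text{for all }w\in\partial\varphi(x)
\end{equation}
with some exponent $p\in(1,2]$. We refer to the parameter $v$ as the \emph{tilt}.

For $p=2$, these are the upper-$\mathcal C^2$ functions. Kanzow, Kr\"uger and Lehmann \cite{KKL} minimize such functions over closed sets by projected subgradient steps, using either a nonmonotone linesearch or an auto-conditioned stepsize. Building on the smooth case \cite{OW} and the unconstrained case \cite{ACPT}, they show that all accumulation points are proximal critical. This leaves open whether the iterates converge. Without further assumptions, descent methods can oscillate forever, even for a $\mathcal C^\infty$ objective \cite{AMA}.

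The usual remedy is to impose a Kurdyka--\L ojasiewicz inequality \cite{AMA,ABS}, which is typically verified through semialgebraicity of the data. Results for generic tilts, such as those in \cite{DIL,DD}, also rely on semialgebraicity. The theory in \cite{KKL,OW}, in contrast, allows every closed set. We therefore ask how large the set of tilts with a nonconvergent bounded run can be when nothing but \eqref{eq:descent} is known. Measured by Hausdorff dimension, the answer for the linesearch method in dimension $n\ge2$ is
\begin{equation}\label{eq:answer}
 \min\Big\{n,\ \frac{2(n-1)}{p}\Big\}.
\end{equation}

Our first contribution is the upper bound (Theorem~\ref{thm:main}). There is a set $\Ex$ of dimension at most $2(n-1)/p$ such that, for $v\notin\Ex$, every bounded run of the linesearch method converges to a critical point. The same set works for all starting points, all parameters, and all choices of subgradients and projections. If $p=2$, then $\Ex$ has $\sigma$-finite $(n-1)$-dimensional measure, and the statement extends to the auto-conditioned method.

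Our second contribution is a matching example (Theorem~\ref{thm:sharp}). It is unconstrained and has a locally H\"older continuous gradient. For each tilt in a set of dimension \eqref{eq:answer}, there is a starting point from which the iterates travel back and forth along a segment. If $p<2-2/n$, this happens for every tilt in a cube. Hence $2-2/n$ is the threshold for the exponent in \eqref{eq:descent} above which a random tilt makes all bounded runs converge. In the plane every $p>1$ suffices, and the exponent $p=2$ used in \cite{KKL} is the only one in $(1,2]$ that suffices in all dimensions.

The closest earlier results come from convex geometry. Using the cap covering of Ewald, Larman and Rogers \cite{ELR} and a duality of Pavlica and Zaj\'i\v cek \cite{PZ}, Fu, Pokorn\'y and Rataj \cite{FPR} showed that the subdifferential graph of a difference of convex (DC) functions has locally finite $n$-dimensional Minkowski content. Our Proposition~\ref{prop:cover} adapts their estimate, and for $p=2$ the bound on $\Ex$ follows quickly from it. For $p<2$, the objective need not be DC, and a direct count based on this covering only gives the threshold $2-1/n$. To reach $2-2/n$, we use that all accumulation points of a run share one objective value. This turns the question into an incidence problem for lines in a plane, to which we apply the $L^2$ argument of Kaufman \cite{Kau} and C\'ordoba \cite{Cor}. The self-similar layout of our example goes back to Whitney \cite{Whi}. To our knowledge, neither \eqref{eq:answer} nor the threshold $2-2/n$ has appeared before.

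Section~\ref{sec:background} fixes the function class and the notion of criticality. Section~\ref{sec:methods} states the two algorithms and describes their accumulation points. The upper bound is proved in Section~\ref{sec:upper}, and the examples are constructed in Section~\ref{sec:sharp}. Section~\ref{sec:final} lists some open questions.

Notation: We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\clball_r(x)$ for a closed ball. Lebesgue measure, $s$-dimensional Hausdorff measure and Hausdorff dimension are denoted by $\vol$, $\mathcal H^s$ and $\dim_H$, and $\#S$ is the cardinality of $S$. For $\tau>0$, the set of minimizers of $\psi+\frac1{2\tau}\|\cdot-z\|^2$ is $\prox_{\tau\psi}(z)$. It is nonempty, and for $\psi=\delta_D$ it is the projection of $z$ onto $D$.

\section{Background Material}\label{sec:background}

Throughout, $\partial\varphi$ is the Clarke subdifferential of a locally Lipschitz function. It is locally bounded, has a closed graph, and contains the limiting subdifferential \cite{RW}. Methods that use limiting subgradients are therefore included in our analysis.

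\begin{definition}
Let $p\in(1,2]$. A locally Lipschitz function $\varphi:\R^n\to\R$ is \emph{upper-$\mathcal C^p$} if for each compact set $S$ there is a $\kappa>0$ such that \eqref{eq:descent} holds for all $x,y\in S$.
\end{definition}

For $p=2$, this is the usual notion, see \cite[Proposition 2.2 and Lemma 2.3]{KKL}. In the language of \cite{CS}, we are dealing with semiconcave functions with a power modulus. Examples are differentiable functions whose gradient is locally H\"older continuous with exponent $p-1$, concave functions, the powers $\dist(\cdot,S)^p$ of the distance to a nonempty closed set, and finite sums and minima of these. The following assumption is in force in Sections~\ref{sec:methods} and~\ref{sec:upper}.

\begin{assumption}\label{as:main}
The function $\varphi$ is upper-$\mathcal C^p$ for some $p\in(1,2]$, and $\psi:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and bounded from below.
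\end{assumption}

The appropriate notion of criticality depends on the exponent.

\begin{definition}\label{def:critical}
A point $x\in\dom\psi$ is \emph{$p$-critical} for $F_v$ if there are $w\in\partial\varphi(x)$ and $M>0$ with
\begin{equation}\label{eq:critical}
 \psi(y)\ge\psi(x)+\ip{v-w}{y-x}-M\|y-x\|^p\qquad\text{for all }y\in\R^n.
\end{equation}
For an integer $M\ge1$, let $\Sigma_M$ be the set of pairs $(x,v)$ with $\|x\|,\|v\|,\psi(x)\le M$ that satisfy \eqref{eq:critical} with this $M$ and some $w\in\partial\varphi(x)$. We call $v$ \emph{exceptional}, and write $v\in\Ex$, if there are an integer $M$ and a connected set $\Gamma\subseteq\R^n$ with more than one point such that $\Gamma\times\{v\}\subseteq\Sigma_M$ and $F_v$ is constant on $\Gamma$.
\end{definition}

If $p=2$ and $\psi=\delta_D$, then \eqref{eq:critical} says that $v-w$ is a proximal normal to $D$ at $x$. In this case, the $p$-critical points are the proximal critical points of \cite{KKL}.

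We need a few facts from convex analysis \cite{RW}. Let $g:\R^n\to\R$ be convex with conjugate $g^*$, and let $t\ge0$. We write $a\in\partial_tg(x)$ if $g(y)\ge g(x)+\ip{a}{y-x}-t$ for all $y$. Equivalently,
\begin{equation}\label{eq:fenchel}
 0\le g(x)+g^*(a)-\ip{a}{x}\le t.
\end{equation}
If $G:\R^n\to\R$ is such that $G-2\lambda\|\cdot\|^2$ is convex for some $\lambda>0$, then $G^*$ is finite, its gradient is Lipschitz continuous with constant $1/(4\lambda)$, and $q\in\partial G(\nabla G^*(q))$ for all $q$.

Finally, we recall three facts on Hausdorff dimension \cite{Fal}. The dimension of a countable union is the supremum of the dimensions. For nonempty compact sets, $\dim_H(A\times B)\ge\dim_HA+\dim_HB$. For an integer $m\ge1$ and $\varrho\in(0,1)$, the set
\begin{equation}\label{eq:cantor}
 K(m,\varrho):=\Big\{\sum_{j=0}^\infty\varrho^jd_j\ \Big|\ d_j\in\big\{0,\tfrac1m,\dots,\tfrac{m-1}m\big\}\Big\}
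\end{equation}
has dimension $\min\{1,\log m/\log(1/\varrho)\}$. Indeed, for $m\varrho<1$ it is self-similar and satisfies the open set condition, and for $m\varrho\ge1$ a greedy choice of the digits shows that it contains $[0,1]$.

\section{Linesearch and Auto-Conditioned Methods}\label{sec:methods}

We now state the two methods for problem \eqref{eq:problem} with a fixed tilt $v$. Given an iterate $x^k\in\dom\psi$ and a subgradient $w^k\in\partial\varphi(x^k)$, we put
\[
 m_k(y):=\psi(x^k)-\psi(y)-\ip{w^k-v}{y-x^k},\qquad
 e_k(\tau):=\max_{y}\Big\{m_k(y)-\frac{\|y-x^k\|^2}{2\tau}\Big\}.
\]
The maximizers form the set $P_k(\tau):=\prox_{\tau\psi}(x^k-\tau(w^k-v))$. The function $e_k$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:model}
 \frac{\|y-x^k\|^2}{2\tau}\le m_k(y)\quad\text{and}\quad e_k(\tau)\le m_k(y)\qquad\text{for }y\in P_k(\tau).
\end{equation}
For $\psi=\delta_D$, the following are Algorithms 3.2 and 4.1 of \cite{KKL} without their stopping tests. The reference values in the first one are due to Zhang and Hager \cite{ZH}, see also \cite{DeM}. The stepsize in the second one originates in \cite{LLX,YI}.

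\begin{algorithm}[Nonmonotone Linesearch Method]\label{alg:ls}\leavevmode
\begin{algorithmic}[1]
\Require $x^0\in\dom\psi$, $0<\tau_{\min}\le\tau_{\max}<\infty$, $\sigma,\beta\in(0,1)$, $\pi_{\min}\in(0,1]$.
\State Put $\Rv_0:=F_v(x^0)$.
\For{$k=0,1,2,\dots$}
\State Select $w^k\in\partial\varphi(x^k)$, $\tau_k\in[\tau_{\min},\tau_{\max}]$ and $y\in P_k(\tau_k)$.
\While{$F_v(y)>\Rv_k-\sigma m_k(y)$}
\State Replace $\tau_k$ by $\beta\tau_k$ and select $y\in P_k(\tau_k)$.
\EndWhile
\State Put $x^{k+1}:=y$ and $\Rv_{k+1}:=(1-\pi_k)\Rv_k+\pi_kF_v(y)$ with some $\pi_k\in[\pi_{\min},1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[Auto-Conditioned Method]\label{alg:ac}\leavevmode
\begin{algorithmic}[1]
\Require $x^0\in\dom\psi$, $\kappa_0>0$, $\alpha>1$.
\For{$k=0,1,2,\dots$}
\State Put $\gamma_k:=\max\{\kappa_0,\dots,\kappa_k\}$ and $\tau_k:=1/(2\alpha\gamma_k)$.
\State Select $w^k\in\partial\varphi(x^k)$ and $x^{k+1}\in P_k(\tau_k)$. Stop if $x^{k+1}=x^k$.
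\State Put $\kappa_{k+1}:=\big(\varphi(x^{k+1})-\varphi(x^k)-\ip{w^k}{x^{k+1}-x^k}\big)/\|x^{k+1}-x^k\|^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is an infinite sequence $\{x^k\}$ generated by one of these methods. All runs are bounded if $\dom\psi$ is bounded. For Algorithm~\ref{alg:ls}, bounded sublevel sets of $F_v$ suffice, see \eqref{eq:reference} below.

For $p<2$, the accepted stepsizes may tend to zero. As in \cite{OW}, we then draw information from the rejected trial steps.

\begin{lemma}\label{lem:run}
Consider a bounded run of Algorithm~\ref{alg:ls} or, if $p=2$, of Algorithm~\ref{alg:ac}.
\begin{itemize}
\item[(a)] The sequence $\{F_v(x^k)\}$ has a finite limit, and $\|x^{k+1}-x^k\|\to0$.
\item[(b)] There are $\bar\tau,C>0$ such that $\limsup_{k\to\infty}e_k(\bar\tau r^{2-p})\le Cr^p$ for all $r\in(0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with Algorithm~\ref{alg:ls}. The acceptance test and the update of $\Rv_k$ give
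\begin{equation}\label{eq:reference}
 F_v(x^{k+1})\le\Rv_{k+1},\qquad
 0\le\sigma m_k(x^{k+1})\le\Rv_k-F_v(x^{k+1})\le\frac{\Rv_k-\Rv_{k+1}}{\pi_{\min}}.
\end{equation}
Since $F_v$ is bounded from below on bounded sets, $\{\Rv_k\}$ decreases to a finite limit. By \eqref{eq:reference}, $\{F_v(x^k)\}$ has the same limit and $m_k(x^{k+1})\to0$. Now (a) follows from \eqref{eq:model}.

The sequences $\{\psi(x^k)\}$ and $\{w^k\}$ are bounded, and $\psi$ is bounded from below. Hence \eqref{eq:model} confines all iterates and trial points to one compact set. Let $\kappa$ be its constant in \eqref{eq:descent}, and put $\mu:=\kappa/(1-\sigma)$. If $y\in P_k(\tau')$ is rejected and $d:=\|y-x^k\|$, then
\[
 F_v(x^k)-\sigma m_k(y)<F_v(y)\le F_v(x^k)-m_k(y)+\kappa d^p,
\]
and therefore
\begin{equation}\label{eq:rejected}
 \frac{d^2}{2\tau'}\le m_k(y)<\mu d^p.
\end{equation}
Let $\bar\tau:=\min\{\tau_{\min},\beta/(2\mu)\}$ and $\tau:=\bar\tau r^{2-p}$. If $\tau_k\ge\tau$, then $e_k(\tau)\le m_k(x^{k+1})$, which tends to zero. If $\tau_k<\tau$, then some stepsize $\tau'\in[\tau,\tau/\beta)$ was rejected in iteration $k$, and \eqref{eq:rejected} yields $d>0$ and $d^{2-p}<2\mu\tau'<r^{2-p}$. This is impossible for $p=2$. For $p<2$, it gives $d<r$ and $e_k(\tau)\le e_k(\tau')\le\mu r^p$. This proves (b).

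Next, consider Algorithm~\ref{alg:ac} with $p=2$. By \eqref{eq:descent}, the nondecreasing sequence $\{\gamma_k\}$ has a finite limit $\gamma$. For large $k$, we thus have $\kappa_{k+1}\le\gamma\le\frac{\alpha+1}2\gamma_k$. Together with \eqref{eq:model}, this shows
\[
 F_v(x^k)-F_v(x^{k+1})=m_k(x^{k+1})-\kappa_{k+1}\|x^{k+1}-x^k\|^2\ge\frac{\alpha-1}{2\alpha}\,m_k(x^{k+1}).
\]
Again, the function values converge and $m_k(x^{k+1})\to0$. We obtain (a), and also (b) with $\bar\tau:=1/(2\alpha\gamma)$.
\end{proof}

The next result reduces convergence to a question about the set $\Ex$, whose definition does not involve any algorithm.

\begin{proposition}\label{prop:reduction}
In the situation of Lemma~\ref{lem:run}, every accumulation point of the run is $p$-critical for $F_v$. If the run does not converge, then $v\in\Ex$.
\end{proposition}

\begin{proof}
Let $c:=\lim F_v(x^k)$, and let $\Gamma$ be the set of accumulation points. It is compact, and it is connected because the run is bounded and $\|x^{k+1}-x^k\|\to0$. Given $x\in\Gamma$, we pass to a subsequence with $x^k\to x$ and $w^k\to w\in\partial\varphi(x)$. Along it, $\psi(x^k)\to\bar\psi:=c-\varphi(x)+\ip{v}{x}$, and $\psi(x)\le\bar\psi$ by lower semicontinuity. Lemma~\ref{lem:run}(b) gives
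\begin{equation}\label{eq:limit}
 \bar\psi-\psi(y)+\ip{v-w}{y-x}\le\frac{\|y-x\|^2}{2\bar\tau r^{2-p}}+Cr^p\qquad\text{for all }y\in\R^n,\ r\in(0,1].
\end{equation}
Taking $y=x$ and $r\to0$ shows $\bar\psi=\psi(x)$, that is, $F_v(x)=c$.

For $0<\|y-x\|\le1$, the choice $r=\|y-x\|$ turns \eqref{eq:limit} into \eqref{eq:critical}. For $\|y-x\|>1$, the left-hand side of \eqref{eq:limit} is at most $(\psi(x)-\inf\psi+\|v-w\|)\|y-x\|^p$. All these constants are bounded uniformly in $x\in\Gamma$, so $\Gamma\times\{v\}\subseteq\Sigma_M$ for some $M$. If the run does not converge, then $\Gamma$ has more than one point.
\end{proof}

Nothing is lost by considering only infinite sequences. If Algorithm~\ref{alg:ac} stops, then $e_k(\tau_k)=0$. The linesearch is finite for $p=2$ by \eqref{eq:rejected}, and if it does not terminate for $p<2$, the argument above gives $e_k(\bar\tau r^{2-p})\le\mu r^p$ for all $r\in(0,1]$. In both situations, the last iterate is $p$-critical.

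\section{Convergence Outside a Small Set of Tilts}\label{sec:upper}

We first approximate the critical points and their values by finitely many representatives, and then count how many exceptional tilts these representatives can account for.

\subsection{Covering the Critical Points}

In the next two lemmas, $g,h:\R^n\to\R$ are convex, $G:=g+h$, and $\lambda,t>0$ are such that $G-2\lambda\|\cdot\|^2$ is convex. For $q\in\R^n$, we define
\[
 \Delta_q(\xi):=G^*(q+\xi)+G^*(q-\xi)-2G^*(q),\qquad S(q):=\{\xi\mid\Delta_q(\xi)\le t\}.
\]
The function $\Delta_q$ is convex and even, and it vanishes at the origin. Hence $S(q)$ is convex and symmetric, and
\begin{equation}\label{eq:scaling}
 \Delta_q(\xi)\le ct\ \text{ with }c\ge1\quad\Longrightarrow\quad\xi\in cS(q).
\end{equation}
These sets are a functional version of the Macbeath regions used in \cite{ELR,FPR}. The following property is classical for those regions, and we include its short proof.

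\begin{lemma}\label{lem:macbeath}
If $q+\frac1{42}S(q)$ and $\bar q+\frac1{42}S(\bar q)$ intersect, then $q\in\bar q+\frac12S(\bar q)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:comparable}
 q'\in q+\tfrac12S(q)\quad\Longrightarrow\quad\tfrac14S(q)\subseteq S(q')\subseteq5S(q).
\end{equation}
Let $U$ be $G^*$ minus its tangent at $q$. Then $U\ge0$, $U(q)=0$, and $U\le t$ on $q+S(q)$. For $\xi\in\frac12S(q)$, we get $\Delta_{q'}(\xi)\le2t$, and \eqref{eq:scaling} gives the first inclusion. For $\xi\in S(q')$, we have $U(q'+\xi)+U(q'-\xi)\le3t$. The point $q\pm\xi/2$ is the midpoint of $q'\pm\xi$ and $2q-q'\in q+S(q)$. Thus $\Delta_q(\xi/2)\le\frac52t$, which gives the second inclusion.

Now let $q'$ be a common point of the two sets in the statement. Applying \eqref{eq:comparable} at $q$ and at $\bar q$ yields $S(q)\subseteq4S(q')\subseteq20S(\bar q)$. Hence $q-\bar q\in\frac{20+1}{42}S(\bar q)$.
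\end{proof}

The next lemma shows that the sum of two approximate subgradients controls their difference, their base point, and the value of $g-h$.

\begin{lemma}\label{lem:compare}
Let $a\in\partial_tg(x)$, $b\in\partial_th(x)$, $\bar a\in\partial_tg(\bar x)$ and $\bar b\in\partial_th(\bar x)$. Put $S:=S(\bar a+\bar b)$ and assume that $a+b\in\bar a+\bar b+\frac12S$. Then
\begin{itemize}
\item[(a)] $a-b\in\bar a-\bar b+48S$,
\item[(b)] $|(g-h)(x)-(g-h)(\bar x)-\ip{a-b}{x-\bar x}|\le8t$,
\item[(c)] $\lambda\|x-\bar x\|^2\le13t$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypotheses and the claims are invariant under translating the variable and under subtracting affine functions from $g$ and $h$. We may thus assume $\bar x=\bar a=\bar b=0$ and $g(0)=h(0)=0$. Then $g,h\ge-t$. Consequently, $g^*,h^*,G^*\ge0$, while $g^*(0),h^*(0)\le t$ and $G^*(0)\le2t$. In particular, $G^*\le5t$ on $S$. With $q:=a+b\in\frac12S$, inequality \eqref{eq:fenchel} yields
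\begin{equation}\label{eq:seven}
 0\le g^*(a)+h^*(b)\le\ip{q}{x}-G(x)+2t\le G^*(q)+2t\le7t.
\end{equation}

It follows that $G^*(a)\le g^*(a)+h^*(0)\le8t$, and likewise $G^*(b)\le8t$. Since $\frac13(a-b)=\frac23a+\frac13(-q)$ and $\frac13(b-a)=\frac23b+\frac13(-q)$, convexity gives $\Delta_0(\frac13(a-b))\le16t$. This proves (a).

By \eqref{eq:fenchel} and \eqref{eq:seven}, both $g(x)-\ip{a}{x}$ and $h(x)-\ip{b}{x}$ lie in $[-7t,t]$, which proves (b).

Finally, \eqref{eq:seven} contains the inequality $\ip{q}{x}\ge G(x)-2t$. Therefore $5t\ge G^*(2q)\ge2\ip{q}{x}-G(x)\ge G(x)-4t$. Strong convexity now gives
\[
 -2t\le G(x/2)\le\tfrac12G(x)-\tfrac\lambda2\|x\|^2\le\tfrac92t-\tfrac\lambda2\|x\|^2,
\]
and (c) follows.
\end{proof}

We return to problem \eqref{eq:problem}. At length scale $r$, its critical points behave like those of a DC function with curvature $r^{p-2}$, up to errors of order $r^p$ in the values. Let $\mathcal Q_r$ be the partition of $\R^n$ into half-open grid cubes of side length $r^{p-1}$.

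\begin{proposition}\label{prop:cover}
For each $M$ there is a constant $C$ with the following property. For every $r\in(0,1]$, there are sets $X_Q\subseteq\clball_M(0)\cap\dom\psi$, $Q\in\mathcal Q_r$, with
\begin{equation}\label{eq:count}
 \sum_{Q\in\mathcal Q_r}\#X_Q\le Cr^{-n},
\end{equation}
such that, whenever $(x,v)\in\Sigma_M$ and $v\in Q$, some $\bar x\in X_Q$ satisfies
\begin{equation}\label{eq:represent}
 \|x-\bar x\|\le Cr\qquad\text{and}\qquad|F_v(x)-F_v(\bar x)|\le Cr^p.
\end{equation}
\end{proposition}

\begin{proof}
Below, $C$ denotes constants that do not depend on $r$. We may assume $\Sigma_M\ne\emptyset$. For each $(x,v)\in\Sigma_M$, fix a subgradient $w$ as in \eqref{eq:critical}. These subgradients are uniformly bounded. Let $\kappa$ be the constant in \eqref{eq:descent} for $\clball_M(0)$, and put
\[
 L:=\max\{M,\kappa\},\qquad\lambda:=r^{p-2}\ge1,\qquad t:=Lr^p.
\]
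By distinguishing $d\le r$ and $d\ge r$, we see that
\begin{equation}\label{eq:young}
 Ld^p\le t+L\lambda d^2\qquad\text{for all }d\ge0.
\end{equation}
Define
\begin{align*}
 g(y)&:=(L+1)\lambda\|y\|^2+\sup_{(x,v)\in\Sigma_M}\big\{\psi(x)+\ip{v-w}{y-x}-L\lambda\|y-x\|^2\big\},\\
 h(y)&:=(L+1)\lambda\|y\|^2+\sup_{(x,v)\in\Sigma_M}\big\{-\varphi(x)-\ip{w}{y-x}-L\lambda\|y-x\|^2\big\}.
\end{align*}
Each of $g-\lambda\|\cdot\|^2$ and $h-\lambda\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients and with slopes of norm at most $C\lambda$. Hence both are finite, convex and $C\lambda$-Lipschitz.

Let $(x,v)\in\Sigma_M$. By \eqref{eq:critical}, \eqref{eq:descent} and \eqref{eq:young}, the two suprema evaluated at $y=x$ lie in $\psi(x)+[0,t]$ and $-\varphi(x)+[0,t]$, respectively. The left endpoints are the values of the terms that belong to $(x,v)$ itself. After adding $(L+1)\lambda\|y\|^2$, these terms are convex minorants of $g$ and $h$, and their gradients at $x$ therefore satisfy
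\[
 a:=2(L+1)\lambda x+v-w\in\partial_tg(x),\qquad b:=2(L+1)\lambda x-w\in\partial_th(x).
\]
Moreover, writing $q:=a+b$, we have
\begin{equation}\label{eq:dc}
 a-b=v,\qquad\|q\|\le C\lambda,\qquad|(g-h)(x)-(\varphi+\psi)(x)|\le t.
\end{equation}

We next bound the sets $S(\cdot)$ for $G=g+h$. Lipschitz continuity of $\nabla G^*$ gives $\Delta_q(\xi)\le\|\xi\|^2/(4\lambda)$. Since $G-2\lambda\|\cdot\|^2$ is $C\lambda$-Lipschitz, we also have $\|\nabla G^*(q')-q'/(4\lambda)\|\le C$ for all $q'$, and so $\Delta_q(\xi)\ge\|\xi\|^2/(4\lambda)-C\|\xi\|$. As $\lambda t\ge r^{2(p-1)}$ and $t\le L$, it follows that
\begin{equation}\label{eq:radii}
 \clball_{r^{p-1}}(0)\subseteq S(q)\subseteq\clball_{C\lambda}(0).
\end{equation}

Choose a maximal family of pairs $(x^i,v^i)\in\Sigma_M$ for which the associated sets $q^i+\frac1{42}S(q^i)$ are pairwise disjoint. By \eqref{eq:dc} and \eqref{eq:radii}, this family is finite and
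\[
 \sum_i\vol S(q^i)\le C\lambda^n.
\]
Let $X_Q$ consist of those $x^i$ for which $Q$ meets $v^i+48S(q^i)$. For fixed $i$, all such cubes are contained in $v^i+(48+\sqrt n)S(q^i)$ by \eqref{eq:radii}. Comparing volumes, we obtain
\[
 \sum_Q\#X_Q\le Cr^{-n(p-1)}\sum_i\vol S(q^i)\le Cr^{-n(p-1)}r^{n(p-2)}=Cr^{-n}.
\]
If $(x,v)\in\Sigma_M$ and $v\in Q$, then maximality and Lemma~\ref{lem:macbeath} provide an index $i$ with $q\in q^i+\frac12S(q^i)$. Lemma~\ref{lem:compare}(a) shows that $\bar x:=x^i$ belongs to $X_Q$. Parts (b) and (c), together with \eqref{eq:dc} and $t/\lambda=Lr^2$, give \eqref{eq:represent}.
\end{proof}

\subsection{Counting the Exceptional Tilts}

A connected set with more than one point projects onto a nontrivial interval of some coordinate axis. Thus $\Ex$ is contained in the union of countably many sets $E(M,j,I)$, where $M\in\N$, $j\in\{1,\dots,n\}$, and $I$ is a nontrivial compact interval with rational endpoints. Here, $v\in E(M,j,I)$ means that there is a number $c(v)$ such that
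\begin{equation}\label{eq:defE}
 \text{for each }\theta\in I\text{ there is an }x\text{ with }\ (x,v)\in\Sigma_M,\quad x_j=\theta,\quad F_v(x)=c(v).
\end{equation}

Every such tilt needs about $1/r$ representatives in Proposition~\ref{prop:cover}. The key observation is that two tilts which differ in the $j$th coordinate can share only few of them, because changing this coordinate destroys the equality of the values in \eqref{eq:defE}. Geometrically, each representative $\bar x$ defines a line $v_j\mapsto F_v(\bar x)$, and each exceptional tilt defines a point $(v_j,c(v))$ close to lines of many different slopes.

\begin{proposition}\label{prop:kakeya}
Let $E=E(M,j,I)$. There is a constant $C$ such that, for all sufficiently small $r>0$,
\begin{itemize}
\item[(a)] $E$ meets at most $Cr^{-(n-1)}$ cubes of $\mathcal Q_r$,
\item[(b)] $E$ can be covered by at most $Cr^{-2(n-1)}\log(1/r)$ balls of radius $Cr^p$.
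\end{itemize}
\end{proposition}

\begin{proof}
We may assume $j=1$. Let $\Theta:=I\cap r\mathbb Z$, so that $1/(Cr)\le\#\Theta\le C/r$ for small $r$. For $v\in E\cap Q$ and $\theta\in\Theta$, property \eqref{eq:defE} and Proposition~\ref{prop:cover} provide a point $\bar x=\bar x(v,\theta)\in X_Q$ with
\begin{equation}\label{eq:incidence}
 |\bar x_1-\theta|\le Cr,\qquad|F_v(\bar x)-c(v)|\le Cr^p.
\end{equation}
A given $\bar x$ satisfies the first inequality for at most $C$ elements of $\Theta$. Hence $\#X_Q\ge1/(Cr)$ whenever $Q$ meets $E$, and (a) follows from \eqref{eq:count}.

For (b), let $V$ be a maximal subset of the bounded set $E$ with mutual distances at least $2\sqrt n\,r^p$. It suffices to bound $\#V$. We divide each $Q\in\mathcal Q_r$ into at most $Cr^{-(n-1)}$ columns parallel to the first axis, whose cross sections are cubes of side length at most $r^p$. Let $W$ be the set of points of $V$ in one column. Distinct $u,v\in W$ satisfy
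\begin{equation}\label{eq:column}
 r^p\le|u_1-v_1|\le r^{p-1},\qquad|u_i-v_i|\le r^p\quad(i\ge2).
\end{equation}

Suppose that $\bar x(u,\theta)=\bar x(v,\theta)=\bar x$. Since $F_v(\bar x)-F_u(\bar x)=\ip{u-v}{\bar x}$ and $\|\bar x\|\le M$, we obtain from \eqref{eq:incidence} and \eqref{eq:column} that
\[
 |(u_1-v_1)\theta-c(v)+c(u)|\le Cr^p.
\]
For fixed $u\ne v$, this confines $\theta$ to an interval of length $Cr^p/|u_1-v_1|$. In view of the upper bound in \eqref{eq:column}, such an interval contains at most $Cr^{p-1}/|u_1-v_1|$ points of $\Theta$. Let $T$ be the number of triples $(u,v,\theta)\in W\times W\times\Theta$ with $\bar x(u,\theta)=\bar x(v,\theta)$. The first coordinates of the points in $W$ are $r^p$-separated, so
\[
 T\le\#W\Big(\#\Theta+2\sum_{1\le l\le1/r}\frac{Cr^{p-1}}{l\,r^p}\Big)\le C\,\#W\,\frac{\log(1/r)}r.
\]

On the other hand, the map $(v,\theta)\mapsto(\bar x(v,\theta),\theta)$ takes at most $C\,\#X_Q$ values on $W\times\Theta$, and $T$ is the sum of the squared sizes of its fibers. By the Cauchy--Schwarz inequality,
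\[
 (\#W\,\#\Theta)^2\le C\,\#X_Q\,T.
\]
The last two estimates give $\#W\le Cr\log(1/r)\,\#X_Q$. Summing over all columns and cubes and using \eqref{eq:count}, we arrive at
\[
 \#V\le Cr^{-(n-1)}\cdot r\log(1/r)\cdot r^{-n}=Cr^{-2(n-1)}\log(1/r).\qedhere
\]
\end{proof}

We can now state the convergence theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold. The set $\Ex$ from Definition~\ref{def:critical}, which depends only on $\varphi$, $\psi$ and $p$, has the following properties.
\begin{itemize}
\item[(a)] For $v\notin\Ex$, every bounded run of Algorithm~\ref{alg:ls} converges to a $p$-critical point of $F_v$. If $p=2$, the same holds for Algorithm~\ref{alg:ac}.
\item[(b)] We have $\dim_H\Ex\le2(n-1)/p$. In particular, $\Ex$ is a Lebesgue null set if $p>2-2/n$.
\item[(c)] If $p=2$, then $\Ex$ is contained in a countable union of sets of finite $\mathcal H^{n-1}$ measure.
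\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:reduction}. For $s>2(n-1)/p$, we have $r^{-2(n-1)}\log(1/r)\,r^{ps}\to0$ as $r\to0$. By Proposition~\ref{prop:kakeya}(b), each set $E(M,j,I)$ is thus $\mathcal H^s$-null, which proves (b). For $p=2$, the cubes of $\mathcal Q_r$ have side length $r$, and (c) follows from Proposition~\ref{prop:kakeya}(a).
\end{proof}

Proposition~\ref{prop:kakeya}(a) alone would give the dimension $(n-1)/(p-1)$ and hence the threshold $2-1/n$ mentioned in the introduction.

\section{Sharpness of the Bound}\label{sec:sharp}

We now show that Theorem~\ref{thm:main}(b) cannot be improved, even if one counts only those tilts for which an algorithm actually fails to converge. Neither constraints nor kinks are needed for this.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $p\in(1,2]$, $\tau>0$ and $\psi=0$. There are a differentiable function $\varphi:\R^n\to\R$, whose gradient is locally H\"older continuous with exponent $p-1$, and a set $V\subseteq\R^n$ with the following properties.
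\begin{itemize}
\item[(a)] For each $v\in V$, there is a bounded nonconvergent sequence $\{x^k\}$ such that, for all $k$,
\begin{equation}\label{eq:gd}
 x^{k+1}=x^k-\tau\nabla F_v(x^k),\qquad F_v(x^{k+1})\le F_v(x^k)-\tau\|\nabla F_v(x^k)\|^2.
\end{equation}
It is a run of Algorithm~\ref{alg:ls} whenever $\tau\in[\tau_{\min},\tau_{\max}]$, and a run of Algorithm~\ref{alg:ac} whenever $\tau=1/(2\alpha\kappa_0)$.
\item[(b)] We have $\dim_HV=\min\{n,2(n-1)/p\}$. If $p<2-2/n$, then $V\supseteq[0,1]^n$.
\end{itemize}
\end{theorem}

The function is built from nested tubes parallel to the first axis. Each tube contains thinner tubes, on which the gradient approximates the tilts in $V$ more accurately, as well as one gently sloping ridge. The run follows this ridge from one end to the other. It then drops to the ridge of a thinner tube, which slopes in the opposite direction.

\begin{proof}
We write $x=(s,z)\in\R\times\R^{n-1}$, and we split other vectors accordingly as $u=(u',u'')$. Steps 1--4 construct a function $\varphi_N$ and a set $V_N$ satisfying (a) for each large integer $N$. Step 5 combines them.

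\emph{Step 1: Construction.} Put $\rho:=1/(3N)$, where $N\ge2$ is so large that $\rho^{p-1}\le\frac12$, and let
\[
 N_2:=\min\{N-1,\lceil\rho^{1-p}\rceil\},\qquad N_1:=\big\lfloor((N-1)/N_2)^{n-1}\big\rfloor\ge1.
\]
The set of digits
\[
 \mathcal A:=\big\{0,\tfrac1{N_1},\dots,\tfrac{N_1-1}{N_1}\big\}\times\big\{0,\tfrac1{N_2},\dots,\tfrac{N_2-1}{N_2}\big\}^{n-1}
\]
has fewer than $N^{n-1}$ elements. Divide $Z:=[0,1]^{n-1}$ into $N^{n-1}$ congruent cubes, and shrink each of them about its center to a closed cube of side length $\rho$. Assign to every $d\in\mathcal A$ its own shrunken cube $c_d+\rho Z$. Let $R$ be one of the remaining shrunken cubes, with center $\zeta_0$. We set
\[
 C_0:=13+4n,\qquad H:=3C_0+72\tau+2n/\tau,
\]
and choose $\Lambda$ so large that $\eta:=(2+1/\tau)\sqrt n/\Lambda$ satisfies
\begin{equation}\label{eq:eta}
 \eta<\rho/2,\qquad\Lambda\eta^2\le2.
\end{equation}
Using cutoff functions in $\zeta$, we find two smooth functions $f_{1},f_{-1}:\R\times\R^{n-1}\to\R$ that vanish for $\zeta$ outside a compact subset of the interior of $Z$ and satisfy
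\[
 f_{\pm1}(s,\zeta)=
 \begin{cases}
 d's+\ip{d''}{\zeta}&\text{if }\zeta\in c_d+\rho Z,\ d\in\mathcal A,\\
 H\pm4s-\frac\Lambda2\|\zeta-\zeta_0\|^2&\text{if }\zeta\in R.
 \end{cases}
\]
For a word $\omega=(d_0,\dots,d_{j-1})\in\mathcal A^j$, let $c_\omega:=\sum_{i<j}\rho^ic_{d_i}$. We call $c_\omega+\rho^jZ$ a cube of generation $j$. The cubes of one generation are pairwise disjoint, and generation $0$ consists of $Z$. With a smooth, compactly supported $\chi:\R\to\R$ that equals $1$ on $[-3,3]$, we define
\[
 \Phi_j(s,z):=\rho^{jp}\sum_{\omega\in\mathcal A^j}f_{(-1)^j}\Big(s,\frac{z-c_\omega}{\rho^j}\Big),\qquad
 \varphi_N(s,z):=\chi(s)\sum_{j=0}^\infty\Phi_j(s,z).
\]

\emph{Step 2: Regularity.} On a strip with bounded $s$, we have $|\Phi_j|\le C\rho^{jp}$, $\|\nabla\Phi_j\|\le C\rho^{j(p-1)}$ and $\|\nabla^2\Phi_j\|\le C\rho^{j(p-2)}$, where $C$ does not depend on $j$. In particular, $\Phi:=\sum_j\Phi_j$ is continuously differentiable.

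The function $\Phi_j$ is supported over the interiors of the cubes of generation $j$, and it is affine over each cube of generation $j+1$. At any point, at most one of the Hessians $\nabla^2\Phi_j$ is therefore nonzero, and the Hessian of $\sum_{i\le j}\Phi_i$ is bounded by $C\rho^{j(p-2)}$. For points of the strip with $\rho^{j+1}<\|x-y\|\le\rho^j$, it follows that
\[
 \|\nabla\Phi(x)-\nabla\Phi(y)\|\le C\rho^{j(p-2)}\|x-y\|+2C\sum_{i>j}\rho^{i(p-1)}\le C'\|x-y\|^{p-1}.
\]
Hence $\nabla\varphi_N$ is H\"older continuous with exponent $p-1$.

\emph{Step 3: The tilted function on the ridges.} Fix an infinite word $(d_0,d_1,\dots)$, let $\omega_j$ be its prefix of length $j$, and put $Z_j:=c_{\omega_j}+\rho^jZ$. These cubes are nested and have a single common point $z^*$. Define
\[
 u_j:=\sum_{i=0}^\infty\big(\rho^{ip}d'_{j+i},\ \rho^{i(p-1)}d''_{j+i}\big)\in[0,2]^n,\qquad v:=u_0.
\]
In the notation \eqref{eq:cantor}, the tilts obtained in this way form the set
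\begin{equation}\label{eq:VN}
 V_N:=K(N_1,\rho^p)\times K(N_2,\rho^{p-1})^{n-1}.
\end{equation}

Let $F_v=\varphi_N-\ip{v}{\cdot}$ and $F^*:=F_v(0,z^*)$. Over $Z_j$, the function $\sum_{i<j}\Phi_i-\ip{v}{\cdot}$ is affine with gradient $-(\rho^{jp}u_j',\rho^{j(p-1)}u_j'')$. Over $c_{\omega_j}+\rho^jR$, all $\Phi_i$ with $i>j$ vanish. For $|s|\le3$ and $z=c_{\omega_j}+\rho^j\zeta$ with $\zeta\in R$, we thus obtain
\begin{equation}\label{eq:ridge}
 F_v(s,z)=F^*+\rho^{jp}\Big[H+\big(4(-1)^j-u_j'\big)s-\frac\Lambda2\|\zeta-\zeta_0\|^2-\ip{u_j''}{\zeta}+b_j\Big],
\end{equation}
where
\[
 b_j:=\rho^{-j}\ip{u_j''}{z^*-c_{\omega_j}}-\rho^{-jp}\sum_{i\ge j}\Phi_i(0,z^*).
\]
Since $0\le\Phi_i(0,z^*)\le n\rho^{ip}$, we have $|b_j|\le2n$. Let $W_j:=c_{\omega_j}+\rho^j\clball_\eta(\zeta_0)$. By \eqref{eq:eta}, this ball lies in the interior of $c_{\omega_j}+\rho^jR$. Formula \eqref{eq:ridge} shows that $F_v$ is concave on $[-2,2]\times W_j$ and that
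\begin{equation}\label{eq:height}
 \rho^{jp}(H-C_0)\le F_v-F^*\le\rho^{jp}(H+C_0)\qquad\text{on }[-2,2]\times W_j.
\end{equation}
With $\hat z_j:=c_{\omega_j}+\rho^j(\zeta_0-u_j''/\Lambda)\in W_j$, a gradient step from this set reads
\begin{equation}\label{eq:step}
 s^+=s-\tau\rho^{jp}\big(4(-1)^j-u_j'\big),\qquad
 z^+=\hat z_j+\big(1+\tau\Lambda\rho^{j(p-2)}\big)(z-\hat z_j).
\end{equation}

\emph{Step 4: The run.} We first define the coordinates $s^k$ together with generations $j(k)$. Put $s^0:=0$, and choose $j(0)$ with $6\tau\rho^{j(0)p}\le1$. Obtain $s^{k+1}$ from $s^k$ by \eqref{eq:step} with $j=j(k)$. Set $j(k+1):=j(k)+1$ if $(-1)^{j(k)}s^{k+1}\le-1$, and $j(k+1):=j(k)$ otherwise.

During generation $j$, the coordinate $s^k$ moves by a constant amount between $2\tau\rho^{jp}$ and $1$. It moves downwards for even $j$ and upwards for odd $j$. Hence each generation ends after finitely many steps, $|s^k|\le2$ for all $k$, and both $s^k\le-1$ and $s^k\ge1$ occur infinitely often.

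The coordinates $z^k$ are constructed backwards. Let $T_j$ be the inverse of the affine map $z\mapsto z^+$ in \eqref{eq:step}. It contracts towards $\hat z_j$ by a factor of at most $1/(\tau\Lambda)$. The cube $Z_j$ has diameter at most $\sqrt n\rho^j$, and $\hat z_j$ has distance at most $2\sqrt n\rho^j/\Lambda$ from the center of $W_j$. By the definition of $\eta$, this gives $T_j(Z_j)\subseteq W_j$. Since $W_j\cup W_{j+1}\subseteq Z_j$, the nonempty compact sets
\[
 T_{j(0)}\circ\dots\circ T_{j(k)}\big(W_{j(k+1)}\big),\qquad k\ge0,
\]
form a decreasing sequence of subsets of $W_{j(0)}$. Let $z^0$ be a common point, and put $z^{k+1}:=T_{j(k)}^{-1}(z^k)$. Then $z^k\in W_{j(k)}$ for all $k$. The sequence $x^k:=(s^k,z^k)$ is therefore bounded and nonconvergent, and it satisfies the first relation in \eqref{eq:gd}.

If $j(k+1)=j(k)$, the second relation in \eqref{eq:gd} follows from concavity. Otherwise, let $j=j(k)$. By \eqref{eq:height} and $\rho^p\le\frac12$,
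\[
 F_v(x^k)-F_v(x^{k+1})\ge\tfrac12\rho^{jp}(H-3C_0)=\rho^{jp}\Big(36\tau+\frac n\tau\Big).
\]
Since $z^k,z^{k+1}\in Z_j$ and $p\le2$, we also have
\[
 \tau\|\nabla F_v(x^k)\|^2=\frac{\|x^{k+1}-x^k\|^2}\tau\le\frac{36\tau^2\rho^{2jp}+n\rho^{2j}}\tau\le\rho^{jp}\Big(36\tau+\frac n\tau\Big).
\]
This establishes \eqref{eq:gd}. It says that $F_v(x^{k+1})\le F_v(x^k)-m_k(x^{k+1})$, so Algorithm~\ref{alg:ls} always accepts the trial stepsize $\tau$. In Algorithm~\ref{alg:ac}, it gives $\kappa_{k+1}\le0$, so that the stepsize remains $1/(2\alpha\kappa_0)$. Thus (a) holds for $\varphi_N$ and $V_N$.

\emph{Step 5: Dimension.} Let $N\to\infty$, and first assume $p<2$. For large $N$, we have $N_2=\lceil\rho^{1-p}\rceil$, so the last $n-1$ factors in \eqref{eq:VN} contain $[0,1]$. Moreover,
\[
 \frac{\log N_1}{\log(\rho^{-p})}\to\frac{(n-1)(2-p)}p.
\]
The facts collected in Section~\ref{sec:background} yield
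\begin{equation}\label{eq:dimlimit}
 \sup_N\dim_HV_N\ge n-1+\min\Big\{1,\frac{(n-1)(2-p)}p\Big\}=\min\Big\{n,\frac{2(n-1)}p\Big\}.
\end{equation}
If $p<2-2/n$, then $(n-1)(2-p)>p$. In this case, $N_1\rho^p\ge1$ and $V_N\supseteq[0,1]^n$ for large $N$. For $p=2$, we have $N_2=N-1$ and $\dim_HV_N\ge(n-1)\log(N-1)/\log(3N)$, so \eqref{eq:dimlimit} holds as well.

Finally, translate $\varphi_N$ by $2N$ in the direction of the last coordinate. The translates have disjoint supports, and only finitely many of these meet any bounded set. Let $\varphi$ be their sum and $V:=\bigcup_NV_N$. Then $\varphi$ has the required regularity, and the translated runs satisfy (a). The lower bound in (b) is \eqref{eq:dimlimit}, and the upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

For a fixed $N$, all runs in the proof stay in the box $[-2,2]\times Z$. They are therefore also runs of the projected methods over any closed set containing this box. In particular, the failure on a cube of tilts for $p<2-2/n$ occurs over a compact convex feasible set.

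\section{Final Remarks}\label{sec:final}

We have determined the largest possible Hausdorff dimension of the set of tilts for which the linesearch method has a nonconvergent bounded run, assuming only a descent lemma with exponent $p$. The upper bound allows nonsmooth objectives and arbitrary closed sets, and it is attained by differentiable unconstrained problems. It applies to any other method whose accumulation points form a connected set of $p$-critical points with a uniform constant and a common objective value.

Three questions remain open. At the endpoint $p=2-2/n$, $n\ge3$, the exceptional set can have dimension $n$, but we do not know whether it can have positive measure. Further, the starting points in Theorem~\ref{thm:sharp} are tailored to the tilt, and the threshold may be lower if the starting point is also drawn at random. Lastly, our argument excludes oscillation without estimating the length of the trajectory, and we do not know whether the trajectories generically have finite length in the whole range $p>2-2/n$.

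\begin{thebibliography}{99}
\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{ACPT} F. J. Arag\'on-Artacho, R. Campoy, P. P\'erez-Aros, and D. Torregrosa-Bel\'en. Nonmonotone subgradient methods based on a local descent lemma. Preprint, 2025.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{Cor} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99 (1977), 1--22.

\bibitem{DD} D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.} 22 (2022), 561--606.

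\bibitem{DeM} A. De Marchi. Proximal gradient methods beyond monotony. \emph{J. Nonsmooth Anal. Optim.} 4 (2023).

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26 (2016), 513--534.

\bibitem{ELR} G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17 (1970), 1--20.

\bibitem{Fal} K. Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Third edition, Wiley, 2014.

\bibitem{FPR} J. H. G. Fu, D. Pokorn\'y, and J. Rataj. Kinematic formulas for sets defined by differences of convex functions. \emph{Adv. Math.} 311 (2017), 796--832.

\bibitem{KKL} C. Kanzow, J. Kr\"uger, and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517, 2026.

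\bibitem{Kau} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika} 15 (1968), 153--155.

\bibitem{LLX} G. Lan, T. Li, and Y. Xu. Projected gradient methods for nonconvex and stochastic optimization: new complexities and auto-conditioned stepsizes. Preprint, 2024.

\bibitem{OW} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. \emph{SIAM J. Optim.} 35 (2025).

\bibitem{PZ} D. Pavlica and L. Zaj\'i\v cek. On the directions of segments and $r$-dimensional balls on a convex surface. \emph{J. Convex Anal.} 14 (2007), 149--167.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1 (1935), 514--517.

\bibitem{YI} S. Yagishita and M. Ito. Simple linesearch-free first-order methods for nonconvex optimization. Preprint, 2025.

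\bibitem{ZH} H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.} 14 (2004), 1043--1056.

\end{thebibliography}
\end{document}
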